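\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\sS}{\mathsf S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{When Degenerate Feedback Loops Can Be Prevented:\\ A Reciprocity Dichotomy for Rich Item Pools}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recommendations can reinforce the interests they respond to and drive them to extremes. We determine when a recommender can prevent this in a model with mutually dependent items and users. The model has hidden user vectors of dimension $d\ge3$, logistic clicks, additive self-reinforcing updates and an invertible social influence matrix. The item pool is rich: its feature directions are dense and, if there are several users, it meets a continuity and symmetry condition. We prove a dichotomy. If influence is reciprocal, meaning that it satisfies explicit balance equations, interests diverge under every recommender, even an omniscient one. In every other case one universal recommender keeps interests bounded on time average, with a click rate above any prescribed level below one. It serves finitely many distinct items, sees only clicks, and knows nothing about the items except that $d$ given ones have independent features. The systems that can be protected are exactly those that can, at large scale, be steered to arbitrary interests. Exploration that ignores clicks never keeps interests bounded on average. The guarantee for the universal recommender is asymptotic.
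\end{abstract}

\section{Introduction}

A recommender system changes the interests that it is trying to learn. \citet{jiang} made the resulting concern precise by treating interest as a dynamical system and calling it degenerate when it drifts to infinity. They showed that a self-reinforcing item degenerates if it is served infinitely often. With a fixed pool of such items, independent of each other, the recommender controls only the speed of this process. They found that accurate prediction tends to accelerate it, and proposed random exploration and a linearly growing pool as remedies. They left two problems open: interests are hidden, and neither items nor users are really independent.

Dependence changes the question. If a click on one item lowers the interest in another, a recommender may be able to undo its own effects. Can it then prevent degeneracy altogether? Can it do so without seeing the interests, and without serving things that people do not want?

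We answer these questions for the logistic click model of \citet{jiang}, extended with $d\ge3$ latent factors and an invertible matrix of social influence, when the item pool is rich. There is exactly one obstruction, which we call \emph{reciprocity}. It says that, after suitable weighting, items influence each other symmetrically and so do users. A reciprocal system degenerates under every recommender (Theorem~\ref{thm:recip}). In every other system, a single recommender working from clicks keeps interests bounded on time average, at a click rate of at least $1-\eps$ (Theorem~\ref{thm:main}). Whether degeneracy can be prevented therefore depends neither on knowing the users nor on giving up a fixed share of engagement.

Reciprocity is fragile: tilting the influence of one item by an arbitrarily small angle destroys it. Yet for a single user it is implied by the common assumption that she moves along the feature vector of the item she consumes. In our model, that assumption decides the outcome.

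We then revisit system design. Whenever users can be protected, they can also be steered to arbitrary interests at large scale, almost entirely with items they click (Theorem~\ref{thm:steer}). Exploration that ignores clicks spends only $O(\log t)$ of the first $t$ rounds in any bounded set of states (Theorem~\ref{thm:explore}). In a fixed latent dimension, an ever-growing supply of items is neither sufficient nor necessary for preventing strong degeneracy.

\section{Related Work}

The closest work is \citet{jiang}, whose click model and notion of degeneracy we use. \citet{khritankov} showed that certain kinds of noise in the interests can remove the feedback loop even with a bounded pool. Our users have no such restoring force. \citet{kalimeris} studied preference amplification under matrix factorization.

In geometric models of opinion, non-personalized content polarizes a population \citep{hazla,gaitonde}. \citet{dean} showed that personalized content can keep one user's preferences approximately stationary. Their user lies on the unit sphere and moves along the served item's vector, and their guarantee uses known item vectors and decreasing step sizes. \citet{agarwal} and \citet{brown} obtain regret bounds for adaptive agents under local controllability or related assumptions. The latter also treat unknown dynamics, with an observed state and a known nearly stabilizing action. Here controllability is characterized rather than assumed, and the state is hidden. Trade-offs between engagement and opinion change are studied by \citet{rossi} and \citet{mariano}, and surveyed by \citet{depasquale}.

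Our proofs borrow several classical ideas. The geometric step ends in the Blaschke--Kakutani characterization of Euclidean norms \citep{kakutani,james,amir}. For networks we steer with sinusoids, as in \citet{murray}. We pass from deterministic to stochastic stability in the spirit of fluid limits \citep{dai}. Searching through a countable family of controllers goes back to universal adaptive stabilization \citep{martensson}, and comparing forward with reversed paths comes from fluctuation theorems \citep{crooks}.

\section{Model}

There are $n\ge1$ users and a countable item pool $\{1,2,\dots\}$. User $i$ has a hidden vector $u^i\in\R^d$, where $d\ge3$, and the \emph{state} is $u=(u^1,\dots,u^n)$. Item $a$ has a unit \emph{feature vector} $x_a\in\R^d$ and an \emph{influence vector} $y_a\in\R^d$. The interest of user $i$ in item $a$ is $\mu^i(a)=\ip{x_a}{u^i}$. We assume that $x_1,\dots,x_d$ are linearly independent, and write $|\cdot|$ for the Euclidean norm.

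In each round the users are served one item each, in the order $1,\dots,n$. When user $i$ is served $a$, she clicks ($\sigma=1$) with probability $\phi(\mu^i(a))$, where $\phi(z)=1/(1+e^{-z})$. Otherwise she skips ($\sigma=-1$). Immediately afterwards,
\begin{equation}\label{eq:model}
u^j\leftarrow u^j+\sigma\,G_{ji}\,y_a,\qquad j=1,\dots,n.
\end{equation}
The \emph{social matrix} $G$ is any invertible real matrix with $G_{ii}=1$. We write $u_t$ for the state at the start of round $t$. The initial state $u_0$ is arbitrary and fixed. A \emph{recommender} is any possibly randomized rule that chooses each item from the past. Unless stated otherwise, it may know the state and all parameters.

A click on $a$ changes the user's own interest in $b$ by $W_{ba}=\ip{x_b}{y_a}$. The simulation model of \citet{jiang} corresponds to one user and a diagonal $W$. We always make the first of the following assumptions, and we say when we use the second. Let $\cC$ be the closure of the set of pairs $(x_a,y_a)$.

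\medskip\noindent\emph{Self-reinforcement.} The vectors $y_a$ are bounded, and $\ip{x_a}{y_a}\ge\delta$ for some $\delta>0$ and all $a$.

\medskip\noindent\emph{Richness.} The vectors $x_a$ are dense in the unit sphere. If $n\ge2$, then in addition $\cC$ contains the graph of a continuous map $\psi$ from the unit sphere to $\R^d$ with $\psi(-x)=-\psi(x)$.

\medskip
Following \citet{jiang}, interests are \emph{strongly degenerate} if $\sup_{i,a}|\mu^i_t(a)-\mu^i_0(a)|\to\infty$ almost surely. Here this is equivalent to $|u_t|\to\infty$. They are \emph{weakly degenerate} if $\limsup_t|u_t|=\infty$ almost surely. Weak degeneracy always occurs. Indeed, one of the two responses raises $|u|^2$ by at least $\delta^2$, and on a bounded set both responses have probability bounded below, so every bounded set is eventually left. The question is whether such excursions can be made rare and temporary.

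\section{User Interest Dynamics -- A Dichotomy}

We call the system \emph{reciprocal} if both of the following hold.
\begin{enumerate}
\item[(R1)] There are a symmetric positive definite matrix $Q$ and numbers $\lambda_a>0$ with $Qy_a=\lambda_ax_a$ for every item $a$.
\item[(R2)] There is a nonzero $\nu\in[0,\infty)^n$ with $\nu_iG_{ij}=\nu_jG_{ji}$ for all users $i,j$.
\end{enumerate}
For one user, (R2) is automatic. Proofs of all results are in the appendices.

\begin{theorem}[reciprocal systems degenerate]\label{thm:recip}
In a reciprocal system, under every recommender, $\liminf_{t\to\infty}|u_t|/\sqrt t>0$ almost surely.
\end{theorem}

\begin{theorem}[all other rich systems can be protected]\label{thm:main}
For every $n\ge1$, $d\ge3$ and $\eps\in(0,1)$ there is a deterministic recommender, using only item labels and past responses, with the following property. In every non-reciprocal system with a rich pool, and from every initial state, almost surely:
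\begin{enumerate}
\item[(a)] only finitely many distinct items are served;
\item[(b)] $\displaystyle\sup_{t\ge1}\frac1t\sum_{s<t}e^{\theta|u_s|}<\infty$ for some random $\theta>0$;
\item[(c)] the fraction of the first $t$ rounds in which every user clicks has lower limit at least $1-\eps$.
\end{enumerate}
\end{theorem}

By (b), the fraction of rounds with $|u_s|>R$ is $O(e^{-\theta R})$, uniformly over time, and $|u_t|=O(\log t)$. In particular, $|u_t|\to\infty$ has probability zero. So for a rich pool, strong degeneracy is unavoidable if and only if the system is reciprocal.

Reciprocity is easy to violate. Condition (R1) implies $\lambda_bW_{ba}=\lambda_aW_{ab}$, so it fails as soon as three items satisfy
\[
W_{ab}W_{bc}W_{ca}\ne W_{ba}W_{cb}W_{ac}.
\]
In a rich pool satisfying (R1), the items other than $a$ already determine $Q$ up to scale, so any change in the direction of a single $y_a$ breaks (R1). In a strongly connected network, (R2) forces every $\nu_i$ to be positive, so a single one-way link breaks (R2). Such a network can be protected even when $y_a=x_a$ for all items, although each of its users would degenerate in isolation.

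Intuitively, a reciprocal system has a quadratic energy that grows whenever a user with $\nu_i>0$ acts on her preferences. The harder direction is that nothing else can block the recommender. For one user, we show that if she cannot be led back to the origin with items she likes, the states she cannot reach form the open unit ball of a norm. Every hyperplane is the range of a projection of norm one, which forces the norm to be Euclidean. This gives (R1). If (R1) holds and (R2) fails, we move the users around small synchronized loops, and the imbalance in their influence supplies motion in every direction.

\section{System Design Role -- Steering, Exploration and Pool Size}

We now consider the three design choices discussed by \citet{jiang}.

\paragraph{Accuracy of the Model.}
An approximately correct model of a non-reciprocal system gives complete control over it at large scale.

\begin{theorem}[steering]\label{thm:steer}
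Consider a non-reciprocal system with a rich pool. Fix a target $w\in(\R^d)^n$, an accuracy $\rho\in(0,1)$ and $\eps\in(0,1)$. There are a tolerance $\eta>0$, constants $c,K>0$, and a routine specified by finitely many item labels and rational numbers, such that the following holds for all large integers $T$.

Run at scale $T$, the routine lasts between $T$ and $KT$ rounds and consults an estimate of the current state once. Suppose it starts from $|u|\le T$. Then, outside an event of probability at most $e^{-cT}$, if the estimate has error at most $\eta T$, the routine ends within $\rho T$ of $Tw$ and at most $\eps T$ of its rounds contain a skip.
\end{theorem}

In a reciprocal system this conclusion fails for $w=0$ and small $\rho$ (Appendix~\ref{app:neg}). Hence, for rich pools, the systems that can be protected are exactly those that can be steered anywhere. Since steering is compatible with a click rate near one, high engagement does not show that a recommender leaves interests alone.

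\paragraph{Random Exploration.}
The next result holds for every system, rich or not. It covers uniformly random recommendations from a pool growing at any prescribed rate.

\begin{theorem}[feedback is necessary]\label{thm:explore}
Suppose that the sequence of items is drawn in advance, independently of the users' randomness. Then almost surely, for every $R$, the number of rounds $s<t$ with $|u_s|\le R$ is $O(\log t)$.
\end{theorem}

A recommender must therefore react to its users in order to keep their interests bounded on average.

\paragraph{Size of the Pool.}
New independent items help because each brings a new dimension of interest. When the dimension is fixed, Theorem~\ref{thm:recip} holds however fast items arrive, while Theorem~\ref{thm:main} uses only finitely many. That theorem does not bound their number. The following example shows that a small pool and a simple rule can suffice when the state is known.

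\begin{proposition}[a small random pool]\label{prop:small}
Let $n=1$ and $0<s\le1/2$. Take a finite pool of $m$ items with $y_a=x_a+s\xi_a$, where all $x_a$ and $\xi_a$ are independent uniform unit vectors. There is an absolute constant $C$ such that, if $m\ge C(d/s)\log(1/s)$, then with probability at least $0.99$ every $u\neq0$ has an item with
\[
\ip{x_a}{u}\ge\frac{s|u|}{8\sqrt d}\qquad\text{and}\qquad\ip{y_a}{u}\le-\frac{s|u|}{4\sqrt d}.
\]
For such a pool, always serving such an item gives $\sup_t\E e^{\theta|u_t|}<\infty$ for some $\theta>0$.
\end{proposition}

\section{Conclusion}

For the dynamics \eqref{eq:model} with a rich pool in dimension at least three, reciprocity is the only obstruction to preventing strong degeneracy. Without it, clicks carry enough information to keep all users' interests bounded on average at an arbitrarily small cost in click rate. Whether influence between items is balanced is thus a natural quantity to measure.

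The results have three limitations. First, the universal recommender searches through controllers, and we give no bound on its search time or on the constants in Theorem~\ref{thm:main}(b). In particular, we do not claim that users stay close to their initial interests. Second, reciprocity is shown to be the only obstruction just for rich pools. Third, we treat logistic responses and additive updates that do not change over time.

\appendix

\section{Proofs of Degeneracy}\label{app:neg}

Throughout the appendices, $G$ acts on $(\R^d)^n$ by $(Gv)^j=\sum_iG_{ji}v^i$. We put $B=\sup_a|y_a|\sum_i(\sum_jG_{ji}^2)^{1/2}$, which bounds the distance travelled by the state in one round.

\begin{proof}[Proof of Theorem~\ref{thm:recip}]
Put $v=G^{-1}u$ and $V(u)=\sum_{i,j}\nu_iG_{ij}\ip{v^i}{Qv^j}$. A response $\sigma$ of user $i$ to item $a$ adds $\sigma y_a$ to $v^i$ and leaves the other $v^j$ unchanged. Let $\mu=\ip{x_a}{u^i}$. By (R2) and then (R1), $V$ changes by
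\[
2\sigma\nu_i\ip{Qy_a}{u^i}+\nu_i\ip{Qy_a}{y_a}\ \ge\ \nu_i\lambda_a(2\sigma\mu+\delta).
\]
The numbers $\lambda_a=|Qy_a|$ are bounded above and away from zero. Choose $\theta>0$ with $2\theta\nu_i\lambda_a\le1$ for all $i,a$. For $h\in[0,1]$,
\[
\E\, e^{-h\sigma\mu}=\frac{\cosh((1/2-h)\mu)}{\cosh(\mu/2)}\le1 .
\]
Hence $\exp(-\theta V(u_t)+\theta ct)$ is a supermartingale, where $c=\delta\inf_a\lambda_a\sum_i\nu_i>0$. By Markov's inequality and the Borel--Cantelli lemma, almost surely $V(u_t)\ge ct/2$ for all large $t$. Since $V$ is a quadratic form, the theorem follows.
\end{proof}

The same supermartingale shows that $V(u_t)$ ever falls below $V(u_0)-r$ with probability at most $e^{-\theta r}$. There is a unit $u$ with $V(u)>0$. From $Tu$, the probability of coming within $\rho T$ of the origin therefore tends to zero when $\rho$ is small. This proves the remark after Theorem~\ref{thm:steer}.

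\begin{proof}[Proof of Theorem~\ref{thm:explore}]
Condition on the item sequence and let $m=nt$. For an initial state $u$ and responses $\sigma\in\{\pm1\}^m$, let $\mu_k$ and $\mu_k^+$ be the served user's interest in the $k$th item just before and just after her response. Then $\sigma_k\mu_k^+\ge\sigma_k\mu_k+\delta$. Put
\[
P(u,\sigma)=\prod_k\phi(\sigma_k\mu_k),\qquad P^+(u,\sigma)=\prod_k\phi(\sigma_k\mu^+_k),\qquad J_t=\sum_k\phi(-|\mu_k|).
\]
Here $P(u,\sigma)$ is the probability of $\sigma$. We have $(\log\phi)'(z)=\phi(-z)$ and $\phi(-z-s)\ge e^{-s}\phi(-z)$ for $s\ge0$. Integrating over $s\in[0,\delta]$ gives $P^+\ge e^{cJ_t}P$ with $c=1-e^{-\delta}$.

The final state is $u+\Delta(\sigma)$, where $\Delta(\sigma)$ does not depend on $u$ and $|\Delta(\sigma)|\le Bt$. For a fixed final state $w$, the value $\mu_k^+$ depends only on $\sigma_{k+1},\dots,\sigma_m$. Summing over $\sigma_1$, then $\sigma_2$, and so on, gives
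\[
\sum_\sigma P^+(w-\Delta(\sigma),\sigma)=1 .
\]
Since $\log\phi$ is $1$-Lipschitz, $P^+(u_0,\sigma)\le e\,P^+(u,\sigma)$ whenever $|u-u_0|\le1/m$. Average this over that ball, substitute $w=u+\Delta(\sigma)$, and sum over $\sigma$. All the points $w$ lie within $1+Bt$ of $u_0$, so
\[
\E\, e^{cJ_t}\le\sum_\sigma P^+(u_0,\sigma)\le e\,\bigl(m(1+Bt)\bigr)^{nd}.
\]
Markov's inequality and Borel--Cantelli give $J_t=O(\log t)$ almost surely. Each round with $|u_s|\le R$ contributes at least $\phi(-R)$ to $J_t$.
\end{proof}

\section{Deterministic Interest Dynamics}\label{app:det}

In this appendix the pool is rich, and all pairs in the compact set $\cC$ count as items. An item $(x,y)$ is \emph{liked} at $z\in\R^d$ if $\ip xz>0$. Let $\cK(z)$ be the closed convex cone generated by the influence vectors of the items liked at $z$.

A \emph{profile} assigns an item $(x^i,y^i)$ to each user. A \emph{program} is a finite list of stages. Each stage consists of a profile and a duration, during which the state moves with velocity $G(y^1,\dots,y^n)$. The program is \emph{admissible} from $u$ if every user likes her item throughout every stage, endpoints included. Let $\cR(u)$ be the closure of the set of endpoints of programs admissible from $u$, including $u$ itself. Admissibility survives small changes of the starting point, so
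\[
w\in\cR(u)\ \Longrightarrow\ \cR(w)\subseteq\cR(u).
\]
Let $\Omega=\{u:u^i\ne0\text{ for all }i\}$. Our goal is the following.

\begin{proposition}[controllability]\label{prop:control}
If the pool is rich and the system is not reciprocal, then $\cR(u)=(\R^d)^n$ for every $u\in\Omega$.
\end{proposition}

\subsection{Paths That Can Be Followed}

\begin{lemma}\label{lem:track}
Let $\gamma(t)=u+Gv(t)$ for $t\in[0,1]$, where $v$ is $C^1$ and $v(0)=0$. Suppose there is $r>0$ such that $z\ne0$ and $\dot v^i(t)\in\cK(z)$ whenever $|z-\gamma^i(t)|\le r$. Then $\gamma(1)\in\cR(u)$.
\end{lemma}

\begin{proof}
Fix $0<\zeta\le r/\|G\|$, and let $E=\{(t,z)\in[0,1]\times(\R^d)^n:|z-\gamma(t)|\le r\}$. We claim that each $(t,z)\in E$ has a finite list of profiles, all liked at $z$, whose influences $y_k\in(\R^d)^n$ satisfy $|\sum_k\alpha_ky_k-\dot v(t)|<\zeta$ for some weights $\alpha_k\ge0$.

For $n=1$ this is the definition of $\cK$. For $n\ge2$, first approximate each $\dot v^i(t)$ separately. If $x$ is a unit vector orthogonal to $z^i$, then $\psi(x)$ and $-\psi(x)$ are both limits of influences of items liked at $z^i$. We can therefore add any amount of weight to user $i$'s combination while changing its sum arbitrarily little. Make the total weights of all users equal in this way, and couple their combinations by the product distribution. This proves the claim.

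Both properties of a list persist near $(t,z)$. By compactness there are finitely many lists and $h_0>0$ such that, for each $(t,z)\in E$, one list works at all $(t',z')$ with $|t'-t|\le h_0$ and $|z'-z|\le h_0$. Divide $[0,1]$ into steps of length $h\le h_0$, with $Bh\sum_k\alpha_k\le h_0$ for every list. In each step, take the list for the current time and state, and run its $k$th profile for duration $h\alpha_k$. This is admissible, and the distance from $\gamma$ grows by at most $\|G\|\zeta h$ per step. So each step starts in $E$, and the endpoint is within $\|G\|\zeta$ of $\gamma(1)$. Let $\zeta\to0$.
\end{proof}

\begin{lemma}\label{lem:onto}
For every nonzero $w\in\R^d$ there is a unit vector $X(w)$ such that $w$ is a positive combination of finitely many vectors $y$ with $(X(w),y)\in\cC$. With $\kappa=\delta/\sup_a|y_a|$, we have $\ip{X(w)}w\ge\kappa|w|$, and $w\in\cK(z)$ whenever the angle between $w$ and $z\neq0$ is less than $\kappa$.
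\end{lemma}

\begin{proof}
Let $D$ be the closed unit ball of $w^\perp$. For $p\in D$ put $x(p)=p+\sqrt{1-|p|^2}\,w/|w|$. Let $Y(p)$ be the convex hull of $\{y:(x(p),y)\in\cC\}$, and $\Phi(p)$ its orthogonal projection onto $w^\perp$. By richness and compactness, $\Phi$ is bounded, has nonempty convex values, and has a closed graph. Kakutani's fixed point theorem, applied on the product of $D$ and a large ball of $w^\perp$ to
\[
(p,q)\mapsto\operatorname*{argmin}_{p'\in D}\ip{p'}q\times\Phi(p),
\]
gives a fixed point $(p,q)$. Let $\bar y\in Y(p)$ project to $q$. If $q\ne0$, then $x(p)=p=-q/|q|$, so $\ip{x(p)}{\bar y}=-|q|$, contradicting self-reinforcement. Hence $\bar y$ is a multiple of $w$. The multiple is positive, since $\ip{x(p)}{\bar y}\ge\delta$ and $\ip{x(p)}w\ge0$.

Take $X(w)=x(p)$. Then $\ip{X(w)}{w/|w|}\ge\delta/|\bar y|\ge\kappa$. If the angle between $w$ and $z$ is less than $\kappa$, it follows that $\ip{X(w)}z>0$, and so $w\in\cK(z)$.
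\end{proof}

\subsection{One User}

We use the Blaschke--Kakutani theorem in its hyperplane form \citep{kakutani,james,amir}: \emph{if $N$ is a norm on $\R^d$, $d\ge3$, and every hyperplane through the origin is the range of a linear projection of norm one, then $N$ comes from an inner product.}

\begin{proof}[Proof of Proposition~\ref{prop:control} for $n=1$]
Suppose that $F=\cR(u)\ne\R^d$ for some $u\ne0$. We derive (R1).

\emph{Step 1: a monotone quantity.} For nonzero $z,z'$ at angle $\alpha$,
\begin{equation}\label{eq:spiral}
|z'|\ge e^{2\alpha/\kappa}|z|\ \Longrightarrow\ z'\in\cR(z).
\end{equation}
Indeed, along the logarithmic spiral from $z$ to $z'$, the angle between position and velocity is at most $\kappa/2$, so Lemmas~\ref{lem:track} and~\ref{lem:onto} apply. Endpoints of admissible programs are nonzero. If $0\in F$, then $F$ would contain arbitrarily small nonzero points, and \eqref{eq:spiral} would give $F=\R^d$. So $0\notin F$.

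By \eqref{eq:spiral}, $F$ meets the ray through a unit vector $\omega$ in $\{s\omega:s\ge r(\omega)\}$, where $0<r(\omega)<\infty$ and $\log r$ is Lipschitz. Define $N(z)=|z|/r(z/|z|)$ and $N(0)=0$. Then $N$ is Lipschitz, positively homogeneous, and positive away from $0$, and $F=\{N\ge1\}$.

If $(x,y)$ is liked at $z$, then a single stage leads from $z/N(z)\in F$ to $(z+sy)/N(z)$, for any $s\ge0$. With continuity, this gives
\begin{equation}\label{eq:mono}
N(z+sy)\ge N(z)\qquad\text{if }(x,y)\in\cC,\ \ip xz\ge0,\ s\ge0 .
\end{equation}
Apply this in turn to the influence vectors that make up $w$ in Lemma~\ref{lem:onto}. Each of them increases $\ip{X(w)}{\cdot}$, so
\begin{equation}\label{eq:mono2}
N(z+sw)\ge N(z)\qquad\text{if }\ip{X(w)}z\ge0,\ s\ge0 .
\end{equation}

\emph{Step 2: $N$ is even.} By Rademacher's theorem, for almost every $z$ the function $N$ is differentiable at both $z$ and $-z$. The two gradients are nonzero, by Euler's identity $\ip{\nabla N(z)}z=N(z)$. For each $w\neq0$, inequality \eqref{eq:mono2} applies at $z$ or at $-z$. So no $w$ has a negative inner product with both gradients, which forces $\nabla N(-z)=-c\nabla N(z)$ for some $c>0$. Euler's identity gives $c=N(-z)/N(z)$. Thus the locally Lipschitz function $\log N(z)-\log N(-z)$ has zero gradient almost everywhere on the connected set $\R^d\setminus\{0\}$. It is constant and odd, hence zero.

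\emph{Step 3: $N$ is a norm.} A line with direction $w$ crosses the hyperplane $X(w)^\perp$, since $\ip{X(w)}w>0$. By \eqref{eq:mono2}, $N$ is nondecreasing along the line after the crossing. By \eqref{eq:mono2} and evenness, it is nonincreasing before the crossing. So $\{N\le1\}$ meets every line in an interval and is convex.

\emph{Step 4: $N$ is Euclidean.} Let $(x,y)\in\cC$ and $z\perp x$. By \eqref{eq:mono} and evenness, $N(z+sy)\ge N(z)$ for all real $s$. So the projection onto $x^\perp$ along $y$ has norm one. Every unit $x$ occurs in $\cC$, and the Blaschke--Kakutani theorem gives $N(z)^2=\ip z{Qz}$ with $Q$ symmetric positive definite. Differentiating at $s=0$ shows that $\ip z{Qy}=0$ for all $z\perp x$. Hence $Qy=\lambda x$, where $\lambda=\ip y{Qy}/\ip xy>0$. This is (R1).
\end{proof}

\subsection{Several Users}

\begin{proof}[Proof of Proposition~\ref{prop:control} for $n\ge2$]
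\emph{Case 1: (R1) fails.} Fix $u\in\Omega$, a user $i$ and a displacement $b\in\R^d$. By the one-user case, there is a one-user program admissible from $u^i$ that ends arbitrarily close to $u^i+b$. We let user $i$ follow its polygonal path while $\dot v^j=0$ for $j\ne i$. Lemma~\ref{lem:track} applies to each segment, provided that no other user passes through $0$.

User $j\neq i$ is at $0$ only if $G_{ji}\ne0$ and user $i$ is at the point $u^i-u^j/G_{ji}$, which differs from $u^i$. To avoid these finitely many points, first move user $i$ along a short segment to $u^i+e$, where $e$ makes an angle less than $\kappa/2$ with $u^i$. Lemma~\ref{lem:onto} allows this. Then follow the polygon translated by $e$. For small $e$ it is still admissible, and it meets a forbidden point only when $e$ lies in a finite union of segments.

So within $\cR(u)\cap\Omega$ we can change $v^i$ by a vector arbitrarily close to $b$, leaving the other $v^j$ unchanged. Do this for each user in turn. Since $G$ is invertible, $\cR(u)$ is the whole space.

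\emph{Case 2: (R1) holds and (R2) fails.} Write $(z,w)=\ip z{Qw}$. By richness, $\cK(z)=\{w:(z,w)\ge0\}$ for $z\ne0$. So Lemma~\ref{lem:track} applies to every $C^1$ path with $(\gamma^i(t),\dot v^i(t))>0$ for all $i,t$.

Let $e_1,\dots,e_n$ be the standard basis of $\R^n$. As (R2) fails, no nonzero nonnegative vector is orthogonal to all the vectors $G_{ij}e_i-G_{ji}e_j$. By separation, their span contains a strictly positive vector. That is, there are numbers $\alpha_{ij}=-\alpha_{ji}$ with
\[
m_i:=\tfrac12\sum_j\alpha_{ij}G_{ij}>0\qquad\text{for every }i.
\]
Fix $u\in\Omega$. For each pair $i<j$ choose $z_{ij}$ with $(z_{ij},z_{ij})=1$ and $(z_{ij},u^i)=(z_{ij},u^j)=0$, which is possible because $d\ge3$. Choose distinct positive integer multiples $\omega_{ij}$ of $2\pi$, and set
\[
p^i(t)=\sum_{j>i}\frac{\sin\omega_{ij}t}{\omega_{ij}}\,z_{ij}+\sum_{j<i}\alpha_{ji}(\cos\omega_{ji}t-1)\,z_{ji}.
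\]
Then $p(0)=p(1)=0$ and $(u^i,\dot p^i)=0$. Distinct frequencies are orthogonal, so $\int_0^1(p^j,\dot p^i)\,dt=\alpha_{ij}/2$ for all $i,j$. Hence $h_i=((Gp)^i,\dot p^i)$ has integral $m_i$, and $r_i(t)=\int_0^t(m_i-h_i)$ vanishes at $t=0$ and $t=1$. For $s>0$ and $w\in(\R^d)^n$, put
\[
v^i(t)=s\,p^i(t)+s^2\Bigl(r_i(t)\frac{u^i}{(u^i,u^i)}+t\,w^i\Bigr),\qquad\gamma=u+Gv .
\]
Expanding in $s$ gives
\[
(\gamma^i,\dot v^i)=s^2\bigl(h_i+\dot r_i+(u^i,w^i)\bigr)+O(s^3)=s^2\bigl(m_i+(u^i,w^i)\bigr)+O(s^3).
\]
The error is uniform over $t$, over $|w|\le1$, and over $u$ in compact subsets of $\Omega$. So this quantity is positive for small $s$ and $|w|$, and then $\gamma(1)=u+s^2Gw\in\cR(u)$.

Thus $\cR(u)$ contains a ball around $u$ whose radius is bounded below on compact subsets of $\Omega$. Since $\Omega$ is path connected, finitely many such moves join any two of its points. Finally, $\Omega$ is dense and $\cR(u)$ is closed.
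\end{proof}

\section{Steering with Random Clicks}

\begin{proof}[Proof of Theorem~\ref{thm:steer}]
The routine first moves every user away from $0$ and then runs a program.

\emph{Phase 1.} Let $\delta_1=\ip{x_1}{y_1}$, $\beta=\log\cosh(\delta_1/2)>0$ and $f(z)=1/\cosh(z/2)$. We have $\phi(z)=e^{z/2}f(z)/2$ and
\[
\phi(\delta_1+z)+\phi(\delta_1-z)=1+\frac{\sinh\delta_1}{\cosh\delta_1+\cosh z}\le2\phi(\delta_1).
\]
Therefore
\begin{equation}\label{eq:sech}
\phi(z)f(z+\delta_1)+\phi(-z)f(z-\delta_1)=f(z)e^{-\delta_1/2}\bigl(\phi(\delta_1+z)+\phi(\delta_1-z)\bigr)\le e^{-\beta}f(z).
\end{equation}
Fix a user $i$ and serve her item $1$. If $n\ge2$, the odd continuous function $\ip{x_1}{\psi(\cdot)}$ has a zero. So the pool has an item $a$ with $\sum_{j\ne i}|G_{ij}|\,|\ip{x_1}{y_a}|\le\beta$, and we serve it to all other users.

Let $z=\ip{x_1}{u^i}$. As $\log f$ is $\frac12$-Lipschitz, the other users multiply $f(z)$ by at most $e^{\beta/2}$ per round. By \eqref{eq:sech}, after $L$ rounds from any state, $\E f(z)\le e^{-\beta L/2}$. Since $f(z)\ge e^{-|z|/2}$, we then have $|u^i|\ge\beta L/2$ with probability at least $1-e^{-\beta L/4}$.

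Do this for $i=1,\dots,n$ with $L=\lceil\ell_iT\rceil$. Here the $\ell_i$ are decreasing positive rationals with $\sum_i\ell_i\le\eps/2$ and $B\sum_{j>i}\ell_j\le\beta\ell_i/8$. For large $T$ this takes at most $\eps T$ rounds. Except with probability exponentially small in $T$, it ends with $u/T$ in the compact set
\[
E=\{v:|v|\le1+B,\ |v^i|\ge\beta\ell_n/4\text{ for all }i\}\subset\Omega .
\]

\emph{Phase 2.} By Proposition~\ref{prop:control}, each $v\in E$ has an admissible program ending at distance less than $\rho/2$ from $w$. By passing through a distant point first, we can make its duration exceed $1$. All these inequalities are strict, so we may take its items from the pool and its durations rational.

Choose a rational point $q$ and a rational $r>|v-q|$ so that, from every start within $3r$ of $q$, this program ends within $\rho/2$ of $w$ and all interests in served items are at least $r$. Finitely many of the open balls with center $q_k$ and radius $r_k$ cover $E$. Let $\eta=\min_kr_k$.

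At the start of Phase 2 the routine reads the estimate $\hat u$. It picks the first $k$ with $|\hat u/T-q_k|\le2r_k$, or $k=1$ if there is none. It runs program $k$, giving $\lceil sT\rceil$ rounds to a stage of duration $s$. The whole routine always lasts between $T$ and $KT$ rounds, for a constant $K$.

If $u/T\in E$ and $|\hat u-u|\le\eta T$, such a $k$ exists and $|u/T-q_k|\le3r_k$. As long as everyone clicks, the state stays within $O(1)$ of the program's path scaled by $T$. Each served item then has interest at least $\eta T-O(1)$. So Phase 2 contains a skip with probability at most $nKTe^{-\eta T+O(1)}$, and otherwise it ends within $\rho T/2+O(1)$ of $Tw$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
For a unit vector $\omega$, consider the pairs $(x,\xi)$ with
\[
s/8\le\sqrt d\,\ip x\omega\le s/4,\qquad\sqrt d\,\ip\xi\omega\le-1/2 .
\]
Such a pair gives an item with the required properties at every positive multiple of $\omega$. The density of $\sqrt d\,\ip x\omega$ on $[-1,1]$ is bounded below by an absolute constant, so this set of pairs has probability at least $cs$. It is an intersection of three half-spaces of $\R^{2d}$, so the family of these sets has VC dimension $O(d)$. A sample of size $C'(D/p)\log(2/p)$ meets, with probability at least $0.99$, every set of measure at least $p$ in a family of VC dimension $D$ \citep{blumer}. This proves the first claim.

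Under the stated rule, the click probability tends to $1$ as $|u|\to\infty$. Also $|u+y|\le|u|+\ip yu/|u|+|y|^2/(2|u|)$. So outside a ball, the drift of $|u_t|$ is at most a negative constant, and its increments are at most $3/2$ in size. A second-order expansion gives $\E[e^{\theta|u_{t+1}|}\mid u_t]\le(1-c')e^{\theta|u_t|}+C''$ for small $\theta,c'>0$. The second claim follows by iteration.
\end{proof}

\section{The Universal Recommender}

This appendix proves Theorem~\ref{thm:main}. Fix a non-reciprocal system with a rich pool. We first build a controller for this system that sees only responses and has a finite description. We then search through all such descriptions. Fix $\Gamma\ge1$ such that
\begin{equation}\label{eq:gamma}
|e|\le\Gamma\max_{i\le n,\,k\le d}|\ip{x_k}{e^i}|\qquad\text{for all }e\in(\R^d)^n .
\end{equation}

\subsection{Finding the Hidden State}

All routines below come from Theorem~\ref{thm:steer}, with $\eps/4$ in place of $\eps$. Let $\sS_0$ have target $0$ and accuracy $1/2$, and let $\eta_0\le1$ be its tolerance. Fix a rational $\rho>0$ with $6n\Gamma\rho\le\eta_0$. For $k\le d$ and $\sigma=\pm1$, let $\sS_{k,\sigma}$ have target $(\sigma\rho x_k,\dots,\sigma\rho x_k)$ and accuracy $\rho/2$. Let $\eta\in(0,\rho/2]$ be at most the tolerance of each of these routines, and let $K_0$ bound their duration constants. Choose rational points $z_1,\dots,z_p$ such that every point of the unit ball of $(\R^d)^n$ is within $\eta/2$ of one of them.

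The controller works in \emph{epochs}. For each user $i$ and each of the finitely many items $a$ that it uses, it stores a rational approximation of the displacement $(G_{ji}y_a)_{j\le n}$. Adding these with the observed signs gives a running estimate $D$ of the displacement since the epoch began.

An epoch at scale $T$ tries the guesses $l=1,\dots,p$ in order. For guess $l$ it uses the running estimate $\hat u=Tz_l+D$ and does the following.
\begin{enumerate}
\item Run $\sS_0$ at scales $2^{m_l}T,\ 2^{m_l-1}T,\ \dots,\ 2T$.
\item For each pair $(k,\sigma)$, run $\sS_{k,\sigma}$ at scale $T$ and check that $|\hat u|\le2n\rho T$. Then \emph{probe}: serve item $k$ to everyone for one round, and check that every response equals $\sigma$.
\item If all checks passed, run $\sS_0$ at scale $T$ a further $H$ times and end the epoch as a \emph{success}.
\end{enumerate}
If no guess passes, the epoch is a \emph{failure}.

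The remaining constants are chosen in the following order. Steps 1 and 2 take at most $K_lT$ rounds, where $K_l=2^{m_l+1}K_0+2d(K_0+1)$. Choose integers $m_l\ge1$ recursively so that $2^{m_l}\ge1+B(K_1+\dots+K_{l-1})$. Next choose an integer $H\ge(4/\eps)\sum_{l=1}^pK_l$. An epoch then lasts at most $KT$ rounds, where $K=\sum_{l=1}^pK_l+HK_0$. Finally, make each stored displacement accurate to within $\eta/(2nK)$. The errors made in updating $D$ during an epoch then have norms summing to at most $\eta T/2$.

\begin{lemma}\label{lem:epoch}
Call an epoch at scale $T$ \emph{good} if both of the following hold.
\begin{enumerate}
\item[(i)] If it is a success, it ends with $|u|\le T/2$, and at most a fraction $\eps/2$ of its rounds contain a skip.
\item[(ii)] If it starts with $|u|\le T$, it is a success.
\end{enumerate}
There is $c>0$ such that, for all large $T$ and every starting state, the epoch is good with probability at least $1-e^{-cT}$.
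\end{lemma}

\begin{proof}
For each routine call that starts with $|u|$ at most its scale, exclude the exceptional event of Theorem~\ref{thm:steer}. Also exclude any response $\sigma'$ to a probe at an interest $\mu$ with $\sigma'\mu\le-\rho T/4$. There are boundedly many such events, each of probability exponentially small in $T$. Take $T$ large enough that $B\le\rho T/4$.

(i) Suppose that a guess passes, and let $e=u-\hat u$ be its error. At the check before probe $(k,\sigma)$, every user satisfies $\sigma\ip{x_k}{u^i}\ge-\rho T/4-B\ge-\rho T/2$. Hence $\sigma\ip{x_k}{e^i}\ge-(2n+\frac12)\rho T$ at that time. The error $e$ changes by at most $\eta T/2\le\rho T/4$ while this guess is in use. Using both signs, $|\ip{x_k}{e^i}|\le3n\rho T$ throughout, so $|e|\le\eta_0T/2$ by \eqref{eq:gamma}.

Step 3 thus starts from $|u|\le2n\rho T+T/2+B\le T$ and has accurate estimates. Each of its $H$ runs ends with $|u|\le T/2$. The epoch has at least $HT$ rounds, and at most $T\sum_{l=1}^pK_l+H\eps T/4\le H\eps T/2$ of them contain a skip.

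(ii) Choose $l$ with $|u-Tz_l|\le\eta T/2$ at the start, and suppose that no earlier guess passes. Guess $l$ begins from $|u|\le2^{m_l}T$, and its estimate always has error at most $\eta T$. So Step 1 ends with $|u|\le T$. Each $\sS_{k,\sigma}$ ends within $\rho T/2$ of its scaled target, so $|\hat u|\le(\sqrt n+1)\rho T\le2n\rho T$. During the probe, $\sigma\ip{x_k}{u^i}\ge\rho T/2-B\ge\rho T/4$, so every response is $\sigma$. Afterwards $|u|\le T$ still holds, as the next routine requires. All checks pass.
\end{proof}

\subsection{Finding the Scale}

Fix a power of two $M\ge2BK+2$ and a large integer $T_0$. The controller starts at scale $T_0$. After a success it replaces $T$ by $\max(T/2,T_0)$, and after a failure by $MT$. Between epochs, it is \emph{at home} if $T=T_0$ and $|u|\le T_0$. A \emph{cycle} runs from one visit home to the next. A cycle is \emph{regular} if its first epoch is good. By the definition of a good epoch, a regular cycle consists of that one epoch.

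\begin{lemma}\label{lem:cycle}
For $T_0$ large enough, there are $\theta_0,C_0>0$ with the following properties. Started at scale $T_0$ from state $u$, the expected number of rounds until an epoch ends at home is at most $C_0(1+|u|)$. Conditionally on the past, the length $\tau$ of a cycle satisfies
\[
\E\, e^{\theta_0\tau}\le C_0\qquad\text{and}\qquad\E\bigl[\tau\mathbf 1\{\text{irregular}\}\bigr]\le\eps/8 .
\]
\end{lemma}

\begin{proof}
Between epochs, define
\[
\Psi=\begin{cases}T&\text{if }|u|\le T,\\(M+1)(2|u|-T)&\text{if }|u|>T.\end{cases}
\]
Consider a good epoch from $(u,T)$ to $(u',T')$ that does not start at home. It lowers $\Psi$ by at least $T/2$, as there are three cases.
\begin{itemize}
\item If $|u|\le T$, it is a success and $\Psi$ becomes $T/2$.
\item If $|u|>T$ and $|u'|\le T'$, then $\Psi$ falls from more than $(M+1)T$ to at most $MT$.
\item If $|u|>T$ and $|u'|>T'$, it is a failure by (i). Then $\Psi$ changes by at most $(M+1)(2BK-M+1)T\le-T$.
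\end{itemize}
Every epoch has $|u'-u|\le BKT$ and $T/2\le T'\le MT$. So it raises $\Psi$ by at most $CT$, for a constant $C$ independent of $T_0$.

Let $\theta=c/(2C+4)$, with $c$ from Lemma~\ref{lem:epoch}. For large $T_0$, an epoch that does not start at home satisfies
\[
\E\, e^{\theta\Delta\Psi}\le e^{-\theta T/2}+e^{(\theta C-c)T}\le2e^{-\theta T/2}\le e^{-\theta T/4}.
\]
Put $\theta_0=\theta/(4K)$. Since an epoch lasts at most $KT$ rounds, $\exp(\theta\Psi+\theta_0\cdot\text{rounds elapsed})$ is a supermartingale over epochs until home is reached. The number $\tau'$ of rounds needed to reach home therefore satisfies $\E e^{\theta_0\tau'}\le e^{\theta\Psi}$, and so $\E\tau'\le4K\Psi$.

After the first epoch of a cycle, $\Psi\le(C+1)T_0$. Hence
\[
\E\bigl[e^{\theta_0\tau}\mathbf 1\{\text{irregular}\}\bigr]\le e^{-cT_0}\,e^{\theta T_0/4}\,e^{\theta(C+1)T_0}\le e^{-cT_0/2}.
\]
Regular cycles have $\tau\le KT_0$, and always $\tau\le e^{\theta_0\tau}/\theta_0$. Both bounds on cycles follow for large $T_0$. The first claim follows from $\E\tau'\le4K\Psi$ if the start is not at home, and from the bound on $\tau$ if it is.
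\end{proof}

Fix such a $T_0$, and call the resulting controller \emph{correct}.

\subsection{Finding the Controller}

A controller of the above form is specified by finitely many item labels and rational numbers. Any such specification can be run in any system, because it reads only responses. There are countably many specifications. List them, independently of the system, so that each appears infinitely often.

Let $I_t$ indicate that round $t$ contains a skip. Let $L_t$ be the least $L$ such that, during rounds $t-L,\dots,t-1$, every user has both clicked and skipped each of the items $1,\dots,d$. Put $L_t=\infty$ if there is no such $L$. Both quantities are observable.

The universal recommender runs \emph{trials} $j=1,2,\dots$. Trial $j$ begins at some round $t_j$ and runs the $j$th controller afresh. Let $g_j=j(t_j+1)$. The trial is abandoned after the first round $t\ge g_j$ that violates one of
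\begin{equation}\label{eq:test}
\sum_{s=g_j}^te^{L_s/j}\le jt,\qquad\qquad\sum_{s=g_j}^tI_s\le\eps t .
\end{equation}
This rule depends only on $n$, $d$ and $\eps$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Some trial lasts forever.} Suppose that trial $j$ uses the correct controller. Condition on the history before $t_j$, and imagine running this controller indefinitely. The constants below depend neither on $j$ nor on that history.

We have $|u_{t_j}|\le|u_0|+Bt_j$. By Lemma~\ref{lem:cycle} and Markov's inequality, some epoch ends at home before round $g_j$ with probability $1-O(1/j)$. Let $\tau_1,\tau_2,\dots$ be the lengths of the cycles that follow the first epoch ending at home.

An epoch ending at home is a success at scale at most $2T_0$. In its probes, every user clicked and skipped each of the items $1,\dots,d$. So $L_s\le2KT_0+\tau_r$ during cycle $r$. Put
\[
\xi_r=\tau_r\,e^{\theta_0(2KT_0+\tau_r)/4},\qquad\zeta_r=\tau_r\mathbf 1\{\text{cycle $r$ is irregular}\}.
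\]
At most $t$ cycles have begun by round $t$. So if an epoch ends at home before $g_j$, and $j\ge4/\theta_0$, then
\[
\sum_{s=g_j}^te^{L_s/j}\le\sum_{r\le t}\xi_r,\qquad\qquad\sum_{s=g_j}^tI_s\le\frac\eps2(t+KT_0)+\sum_{r\le t}\zeta_r .
\]
By Lemma~\ref{lem:cycle}, $\xi_r$ and $\zeta_r$ have bounded conditional second moments, and $\zeta_r$ has conditional mean at most $\eps/8$. If $Z_t$ is a martingale started at $0$ whose increments have bounded variance, Doob's inequality on dyadic blocks gives
\[
\mathbb P\bigl(|Z_t|>\eps t/8\text{ for some }t\ge g\bigr)=O(1/g).
\]
As $g_j\ge j$, with probability $1-O(1/j)$ we have $\sum_{r\le t}\xi_r\le C_1t$ and $\sum_{r\le t}\zeta_r\le\eps t/4$ for all $t\ge g_j$, where $C_1$ is a constant. For large $j$, these bounds imply \eqref{eq:test} for all $t\ge g_j$.

So every sufficiently late trial of the correct controller, if reached, lasts forever with conditional probability at least $1/2$. That controller is listed infinitely often. Hence almost surely some trial $j$ lasts forever. This gives (a), and the second inequality in \eqref{eq:test} gives (c).

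\emph{Passing the test bounds the state.} The last trial need not use the correct controller, so we derive (b) from \eqref{eq:test} alone. Let $S_s$ be the largest value of $\max(0,-\sigma\mu)$ over the responses in round $s$, where $\mu$ is the interest at which $\sigma$ was given. Under any recommender, $\mathbb P(S_s>r\mid\text{past})\le ne^{-r}$. So $e^{S_s/4}$ has bounded conditional second moment, and the martingale strong law gives $\sum_{s<t}e^{S_s/4}=O(t)$ almost surely.

Put $F_t=\max\bigl(0,\max_{s<t}(S_s-(t-s))\bigr)$. Then
\[
e^{F_t/4}\le1+\sum_{s<t}e^{S_s/4}e^{-(t-s)/4},
\]
and summing gives $\sum_{s<t}e^{F_s/4}=O(t)$.

Let $t\ge g_j$, so that $L_t$ is finite. For each user $i$, item $k\le d$ and sign $\sigma$, user $i$ gave response $\sigma$ to item $k$ in some round $s\in[t-L_t,t)$. Therefore
\[
\sigma\ip{x_k}{u_t^i}\ge-S_s-BL_t\ge-F_t-(B+1)L_t .
\]
By \eqref{eq:gamma}, $|u_t|\le\Gamma\bigl(F_t+(B+1)L_t\bigr)$. With $\theta=1/(8j\Gamma(B+1))$,
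\[
e^{\theta|u_t|}\le e^{F_t/8}\,e^{L_t/(2j)}\le e^{F_t/4}+e^{L_t/j}.
\]
Summed from $g_j$ to $t$, both terms are $O(t)$, the second by \eqref{eq:test}. The finitely many earlier rounds contribute a finite amount. This proves (b).
\end{proof}

\end{document}
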